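# Learning to Control Partially Observed Linear Systems from Polylogarithmically Many Samples: Adaptive Experiments Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples are needed to learn a controller for a partially observed linear system with $m$ inputs and outputs. The system is assumed stable in the sense of absolute row and column sums; it may be dense and have any number of hidden states. Fattahi showed that a white-noise experiment of polylogarithmic length estimates each row of the Markov parameters of such a system. We prove that this experiment is insufficient for control, and that an adaptive one is sufficient.

A single adaptive trajectory of length polylogarithmic in $m$ yields a sparse, periodic linear controller that stabilizes the true system. Its cost per channel is within $\epsilon$ of the optimal centralized LQG cost. For $m^{-1/2}\le\epsilon\lesssim\log^{-2}m$, the sample size is $\Theta(\epsilon^{-2}\log m)$, which is minimax optimal. In contrast, open-loop experiments can require nearly $\sqrt m$ samples, even if arbitrary time-varying linear controllers are allowed. Identifying the system in spectral norm requires $\Omega(m/\log m)$ samples under any experiment.

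## 1 Introduction

A large network such as a power grid has far more sensors and actuators than the number of time steps for which it can reasonably be probed. Fattahi [1] observed that stability helps in this regime. If the powers of the state matrix decay in an induced $\ell_1$-type norm, the Markov parameters are weakly sparse. Each of their rows can then be estimated from a trajectory of polylogarithmic length. That paper ends by naming the purpose of such a model: a distributed controller that accounts for the estimation error and works on the true system.

Row-wise accuracy does not provide this. The matrix $bb^\top$ with $b\in\{\pm m^{-1/2}\}^m$ has absolute row sums equal to one and rows of Euclidean length $m^{-1/2}$. A row-wise error bound does not see it. Yet its spectral norm is one, and a feedback loop through it can be unstable. The usual end-to-end guarantees exclude such errors by identifying the system in an operator norm, which turns out to be impossible here.

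**Contributions:** We show that the system can nevertheless be controlled almost optimally after polylogarithmically many samples (Theorem 1). The experiment repeatedly amplifies and replays the part of the output that the current models fail to explain. The controller cycles through logarithmically many models, each fitted to the errors of its predecessors. No single model needs to be accurate in spectral norm, because the product of their errors is small.

We also prove three lower bounds. Open-loop experiments need polynomially many samples, so adaptivity gives an exponential gain (Theorem 2). Our sample size is optimal in its leading term, and spectral-norm identification is exponentially harder than control (Theorem 3).

**Paper organization:** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the method and the theorems, and Section 5 lists what remains open. All proofs are in the appendix.

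**Notation:** For a matrix $X$, we write $\|X\|$, $\|X\|_F$ and $\|X\|_{\max}$ for the spectral norm, the Frobenius norm and the largest absolute entry. The Schur norm $\|X\|_S$ is the largest absolute row or column sum. It is submultiplicative, and $\|X\|\le\|X\|_S$. A matrix is *$s$-sparse* if each row and column has at most $s$ nonzero entries.

A sequence $(X_k)_{k\in\mathbb Z}$ of $m\times m$ matrices is identified with the operator on $\ell_2(\mathbb Z;\mathbb R^m)$ with blocks $X_{t,s}=X_{t-s}$. An operator is *causal* if $X_{t,s}=0$ for $s>t$, and *anticausal* if its adjoint $X^*$ is causal. It is *strictly* so if its diagonal blocks also vanish. Its causal part is $[X]_+$.

Constants, including $c$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $C_{\rm sys}$ and $\rho$ below. The value of $c$ may change between occurrences.

## 2 Related Works

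**Learning-based control:** Finite-sample guarantees for LQR and LQG typically combine an operator-norm estimate of the system [2] with robust or certainty-equivalent design [3, 4, 5]. Their sample sizes are polynomial in the dimension. Instance-dependent lower bounds for LQG are given in [6].

**High-dimensional control:** The closest end-to-end result is by Fattahi, Matni and Sojoudi [7], who learn distributed controllers from far fewer samples than the dimension. They assume a fully observed, exactly sparse system, and they compete with the best controller of a prescribed structure. Ibrahimi et al. [8] also assume full observation and exact sparsity. Boveiri and Mohajerin Esfahani [9] obtain logarithmic dimension dependence for tracking with a measured state and matched uncertainty, using a controller that keeps adapting. Our system is dense and partially observed, our controller is fixed after the experiment, and our benchmark is unrestricted.

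**Experiment design:** Closed-loop identification is known to improve asymptotic control performance [10], and task-optimal designs are developed in [11]. We are not aware of an earlier exponential gap between open-loop and adaptive experiments for controlling uniformly stable linear systems.

With exact matrix–vector products, such a gap is known for estimating the top eigenvalue [12]. Symmetric diagonally dominant matrices can also be recovered spectrally from polylogarithmically many adaptive products [13]. Without symmetry or access to the transpose, a singular vector can be hidden from the queries [14]. Theorem 3(b) is a noisy version of that last observation.

**Borrowed ideas:** Replaying outputs as inputs is the power-iteration experiment of [15]. Fitting one predictor per time step, on the distribution produced by the earlier ones, is the forward training of Ross and Bagnell [16]. Our controller has the internal model form [17], its nominal design is Wiener–Hopf [18], and periodic compensation of time-invariant plants goes back at least to [19]. Lemma 4 adapts the polynomial approximation argument of [20]. The construction for Theorem 2 is a hidden form of string instability [21].

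## 3 Problem Statement

Consider the system
$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+v_t,\tag{1}$$
where $u_t,y_t\in\mathbb R^m$ and the state dimension is arbitrary and unknown. The noises $w_t,v_t$ are independent standard Gaussian vectors. The state $x_0$ has the stationary law of the uncontrolled system, and $u_t=0$ for $t<0$.

For known $C_{\rm sys}\ge1$ and $\rho\in(0,1)$, let $\mathcal P_m(C_{\rm sys},\rho)$ be the class of systems with
$$\|A^k\|_S\le C_{\rm sys}\rho^k\quad(k\ge0),\qquad \|B\|_S,\ \|B_w\|_S,\ \|C\|_S\le C_{\rm sys}.$$
This is the stability assumption of [1], imposed on both rows and columns. Unlike [1], we take Gaussian noise and no direct feedthrough.

We can write $y=Gu+d$, where $G_k=CA^{k-1}B$ for $k\ge1$ are the Markov parameters and $d$ is the output under zero input. Let $\Phi_k=\mathbb E\,d_{t+k}d_t^\top$. The stationary state covariance has Schur norm at most $C_{\rm sys}^4/(1-\rho^2)$. Hence, with $R=2C_{\rm sys}^7/(\rho(1-\rho^2))$,
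$$\|G_k\|_S\le R\rho^{|k|},\qquad\|\Phi_k\|_S\le R\rho^{|k|}.\tag{2}$$
The measurement noise also gives $\Phi\succeq I$.

An *experiment of length $N$* applies inputs $u_0,\dots,u_{N-1}$ along one trajectory and observes $y_0,\dots,y_N$. The inputs may be randomized and must satisfy
$$\sum_{t<N}\|u_t\|^2\le Nm.\tag{3}$$
This is the energy of unit white noise. The experiment is *open-loop* if all inputs are chosen before any output is seen. In an *adaptive* experiment they may depend on earlier outputs.

The learner then returns a *linear controller* $u_t=\sum_{s=0}^tK_{t,s}y_s$. It is evaluated on a new run by the cost per channel,
$$J(K)=\limsup_{H\to\infty}\frac1{mH}\sum_{t<H}\mathbb E\big(\|y_t\|^2+\|u_t\|^2\big).$$
Let $J^\star$ be the least cost of any causal policy that knows the system. It is attained by the classical LQG controller, which is linear, time-invariant and stabilizing.

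**Question:** *Can a stabilizing, distributed controller with $J\le J^\star+\epsilon$ be learned from a number of samples polylogarithmic in $m$?*

## 4 Main Results

The answer depends on the experiment. We use controllers of the form
$$r_t=y_t-\sum_{k=1}^T\widehat G^{[t\bmod T]}_ku_{t-k},\qquad u_t=\sum_{k=0}^TQ_kr_{t-k}.\tag{4}$$
The first equation subtracts the predicted effect of past inputs, using one of $T$ models. The second acts on the remainder.

**Theorem 1 (Adaptive experiments suffice).** *Let $\epsilon,\delta\in(0,1/2)$ and $L=\log\frac{m}{\epsilon\delta}$. There is a learner whose experiment has length*
$$N\lesssim\frac L{\epsilon^2}+\frac{L^3}{\epsilon}+L^4$$
*and which returns a controller $K$ of the form (4) with $T\lesssim L$. For every system in $\mathcal P_m(C_{\rm sys},\rho)$, the following hold with probability at least $1-\delta$:*

1. *The closed loop is exponentially stable.*
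2. *$J(K)\le J^\star+\epsilon$.*
3. *Every matrix in (4) is $O(\epsilon^{-a}L)$-sparse, for a constant $a$.*

The learner uses parameters
$$\eta\asymp\epsilon,\quad\nu\asymp\sqrt\eta,\quad\Lambda\asymp1,\quad T\asymp L,\quad N_1\asymp\eta^{-2}\log(mT/\delta),\quad N_2\asymp\log(mT/\delta).$$
Their constants are fixed in Appendix A. The trajectory consists of *episodes*. The inputs of an episode are chosen before it starts, and each episode is followed by $T$ steps of zero input.

**Step 1 (Coarse estimates).** In one long episode, apply zero input for $N_1+T$ steps and then standard white noise for $N_1+T$ steps. From the first part, form $\bar\Phi_k$ by averaging $N_1$ consecutive terms $y_{t+k}y_t^\top$, for $0\le k\le T$. From the second, form $\bar G_k$ in the same way from $y_{t+k}u_t^\top$. Set
$$\mathcal G=\big\{(X_k)_{k=1}^T:\ \|X_k\|_S\le R\rho^k,\ \|X_k-\bar G_k\|_{\max}\le\eta\big\}.$$
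Pick any $\widehat G\in\mathcal G$. Pick any self-adjoint $\widehat\Phi\succeq I/2$, supported on $|k|\le T$, with $\|\widehat\Phi_k\|_S\le R\rho^{k}$ and $\|\widehat\Phi_k-\bar\Phi_k\|_{\max}\le\eta$ for $0\le k\le T$.

**Step 2 (Nominal design).** Let $\widehat Q$ be the causal solution of the Wiener–Hopf equation
$$\big[(I+G^*G)Q\Phi+G^*\Phi\big]_+=0\tag{5}$$
with $(\widehat G,\widehat\Phi)$ in place of $(G,\Phi)$. Truncate and sparsify it to obtain $Q$.

**Step 3 (Amplified replay).** For $t=0,\dots,T-1$, fit $\widehat G^{[t]}$ from $N_2$ fresh *chains*. A chain starts from standard white noise $z^0=(z^0_s)_{0\le s<t}$ and makes passes $j=0,\dots,T-1$.

Pass $j$ is an episode with inputs $u^j_s=\sum_{k\le s}Q_kz^j_{s-k}$ for $0\le s<t$, and outputs $y^j_0,\dots,y^j_t$. Pass $0$ is repeated $\lceil\nu^{-2}\rceil$ times with the same inputs, and its outputs are averaged. The next signal is
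$$z_s^{j+1}=\Lambda_j\Big(y_s^j-\sum_{k=1}^s\widehat G_k^{[s]}u^j_{s-k}\Big),\qquad 0\le s<t,\tag{6}$$
where $\Lambda_0=1/\nu$ and $\Lambda_j=\Lambda$ for $j\ge1$. Then solve
$$\min_{X\in\mathcal G}\ \max_{1\le j<T}\ \ell_j(X),\qquad\ell_j(X)=\frac1{N_2}\sum_{\text{chains}}\Big\|y_t^j-\sum_{k=1}^tX_ku^j_{t-k}\Big\|^2.\tag{7}$$
Let $\widehat G^{[t]}$ be a sparse approximation of the minimizer, with $\|\widehat G_k^{[t]}-X_k\|\le\sqrt\eta\,\rho^k$.

The estimation problems in Steps 1 and 3 are convex programs of polynomial size. Only Step 3 is adaptive, and the next theorem shows that adaptivity cannot be removed.

**Theorem 2 (Open-loop experiments fail).** *For every $\alpha\in(0,1/2)$ there are $C_{\rm sys}$, $\epsilon_0>0$ and $m_0$ such that, for $m\ge m_0$, the class $\mathcal P_m(C_{\rm sys},1/2)$ contains a system $\mathcal S_0$ with the following property.*

*Consider any learner that runs an open-loop experiment of length $N\le m^\alpha$ and returns a linear controller. Suppose it achieves $J\le J^\star+\epsilon_0$ on $\mathcal S_0$ with probability at least $2/3$. Then on another system in the class, for which $J^\star\le3$, it has $J\ge\sqrt m$ with probability at least $1/2$.*

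**Theorem 3 (Limits of all experiments).** *There is a universal $c>0$ such that the following hold for any learner, adaptive or not, that succeeds with probability at least $2/3$ on every system in $\mathcal P_m(4,1/2)$.*

*(a) If $m^{-1/2}\le\epsilon\le c$, returning a linear controller with $J\le J^\star+\epsilon$ requires $N\ge c\,\epsilon^{-2}\log m$.*

*(b) If $m\ge1/c$, returning $\widehat G_1$ with $\|\widehat G_1-G_1\|\le1/4$ requires $N\ge c\,m/\log m$.*

Theorems 1 and 3(a) immediately give the exact rate.

**Corollary 1.** *Let $C_{\rm sys}\ge4$, $\rho\ge1/2$ and $m^{-1/2}\le\epsilon\le c/\log^2m$. The minimax number of samples needed to learn an $\epsilon$-optimal linear controller, with probability $2/3$, is $\Theta(\epsilon^{-2}\log m)$.*

Table 1 summarizes these results.

| Goal, at fixed accuracy | Open-loop experiment | Adaptive experiment |
|---|---|---|
| Markov parameters, row-wise | polylogarithmic [1] | polylogarithmic [1] |
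| Near-optimal linear controller | more than $m^\alpha$, any $\alpha<1/2$ | $O(\log^4m)$ |
| Markov parameters, spectral norm | $\Omega(m/\log m)$ | $\Omega(m/\log m)$ |

*Table 1: Sample complexities. In the bound $m^\alpha$, the accuracy and $C_{\rm sys}$ depend on $\alpha$.*

**Sample complexity:** The state dimension does not appear in Theorem 1. The leading term $L/\epsilon^2$ is the sample size at which the rate of [1] gives squared row-wise error $\epsilon$. For small $\epsilon$, a closed-loop guarantee therefore costs only a lower-order number of additional samples.

**Role of periodicity:** Consider a static loop $z\mapsto\Delta z$, where $\Delta$ is the model error. Regression makes $\Delta z$ small on the distribution of $z$ used for training. It says nothing about $\Delta^2z$, and retraining changes $\Delta$ itself.

With a sequence of models, $\Delta_2$ can be trained on $\Delta_1z$, then $\Delta_3$ on $\Delta_2\Delta_1z$, and so on. Each factor shrinks the Frobenius norm of the product by a constant. After $O(\log m)$ factors the product is a contraction. Amplification keeps these shrinking signals above the noise.

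**Distributed implementation:** Node $i$ can compute the $i$th coordinates of $r_t$ and $u_t$ by communicating with $O(\epsilon^{-a}L^3)$ other nodes. The communication graph is learned, and the benchmark $J^\star$ has no communication constraint.

## 5 Conclusions and Future Directions

Stability in the Schur norm is enough to learn a near-optimal distributed controller from polylogarithmically many samples, provided the experiment is adaptive. This holds although no experiment of that length identifies the system in spectral norm.

Several questions remain open. Our controller is periodic, and we do not know whether a time-invariant one can be learned as quickly. We bound the total input energy and the average cost, but not the amplitude in each channel. We do not claim a dimension-free $\mathcal H_\infty$ margin. Finally, the constants are not optimized, and Theorem 2 uses a large $C_{\rm sys}$.

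# Appendix

## A Proof of the Main Results

We use the Hanson–Wright inequality [22]. If $g$ has independent standard Gaussian or Rademacher entries, then
$$\mathbb P\big(|g^\top Yg-\mathbb E\,g^\top Yg|>x\big)\le2\exp\big(-c\min\{x^2/\|Y\|_F^2,\ x/\|Y\|\}\big).$$

### A.1 Proof of Theorem 1

An operator is *periodic* if $X_{t+T,s+T}=X_{t,s}$. For bounded periodic operators, put
$$\langle X,Y\rangle=\frac1{mT}\sum_{t=0}^{T-1}\sum_{s\in\mathbb Z}\operatorname{tr}(X_{t,s}Y_{t,s}^\top),\qquad\|X\|_{\mathcal H}^2=\langle X,X\rangle.$$
Periodicity gives $\|X^*\|_{\mathcal H}=\|X\|_{\mathcal H}$. Consequently $\|XYZ\|_{\mathcal H}\le\|X\|\,\|Y\|_{\mathcal H}\|Z\|$.

For causal $X$ and $\gamma\ge1$, put
$$|X|_\gamma=\sum_{k\ge0}\gamma^k\sup_t\|X_{t,t-k}\|.$$
This norm is submultiplicative, and $\|X\|_{\mathcal H}\le\|X\|\le|X|_\gamma$.

The following proposition replaces the small-gain theorem. It does not require $\|M\|<1$.

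**Proposition 1 (Deterministic guarantee).** *Let $\gamma>1$ and $\kappa\ge1$ be constants, $\Lambda=4\kappa$ and $\nu\in(0,1]$. Let $M$ be periodic and strictly causal, and let $M_0=(M_{t,s})_{0\le t,s<T}$. Suppose that*

1. *$|M|_{\gamma^6}\le\kappa$ and $\|M\|_{\mathcal H}\le\nu$;*
2. *$\|M_0^j\|_F\le\nu\Lambda^{1-j}\sqrt{mT}$ for all $j\ge1$;*
3. *$mT\gamma^{-T}\le c\nu$ for a small enough constant $c$.*

*Then $I-M$ has a causal inverse with $|(I-M)^{-1}|_\gamma<\infty$ and $\|(I-M)^{-1}-I\|_{\mathcal H}\lesssim\nu$.*

We also need four lemmas. In the *ideal model*, the output of an episode is the response to that episode's inputs alone, plus an independent copy of $d$.

**Lemma 1 (Episodes).** *For an experiment made of episodes and satisfying (3), the laws of the recorded data in the true and ideal models are within $O(N\sqrt m\rho^T)$ in total variation.*

**Lemma 2 (Uniform deviation).** *Let $(a_i,b_i)$, $i\le N_2$, be independent copies of a centered Gaussian pair $(a,b)\in\mathbb R^m\times\mathbb R^m$, and let $0<x\le N_2$. With probability at least $1-2m^2e^{-x}$, every matrix $Z$ satisfies*
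$$\Big|\frac1{N_2}\sum_ia_i^\top Zb_i-\mathbb E\,a^\top Zb\Big|\lesssim\sqrt{\frac x{N_2}}\ \|Z\|_S\sqrt{\mathbb E\|a\|^2\,\mathbb E\|b\|^2}.$$

**Lemma 3 (Sparsification).** *If $\|X\|_S\le b$ and $0<\tau\le b$, then $X$ is within $\tau$, in spectral norm, of an $O((b/\tau)^2\log2m)$-sparse matrix.*

**Lemma 4 (Nominal design).** *There are constants $\lambda\in(0,1)$ and $a\ge1$ with the following property. Let $G$ be strictly causal and let $\Phi=\Phi^*\succeq I/2$, with both satisfying (2). Then (5) has a causal solution with $\|Q_k\|\lesssim\lambda^k$. For every $\eta\in(0,1)$, each $Q_k$ is within $\eta$, in spectral norm, of an $O(\eta^{-a}\log2m)$-sparse matrix.*

These five statements are proved in Appendix B.

*Proof of Theorem 1.* We take $\eta$ to be a small constant multiple of $\epsilon$. We take $T$ to be a large constant multiple of $L$, chosen last. Parts 1–5 work in the ideal model.

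**1. Coarse estimates.** The estimates $\bar G_k$ and $\bar\Phi_k$ are unbiased. Each entry is $1/N_1$ times the inner product of two jointly Gaussian vectors in $\mathbb R^{N_1}$. By (2), their covariances have spectral norm $O(1)$. By Hanson–Wright, each entry errs by more than $\eta$ with probability at most $2e^{-cN_1\eta^2}$. Thus, with probability at least $1-\delta/4$, all entries are accurate to $\eta$ and the white-noise input has energy $O(m(N_1+T))$. Assume this event.

The truncations of $G$ and $\Phi$ to lags at most $T$ are then feasible in Step 1. Use $\|X\|_F^2\le m\|X\|_S\|X\|_{\max}$ at these lags, and (2) at larger lags. This gives
$$\|G-X\|_{\mathcal H}^2\lesssim\eta\quad\text{for all }X\in\mathcal G,\qquad\|\Phi-\widehat\Phi\|_{\mathcal H}^2\lesssim\eta.\tag{8}$$

**2. Nominal design.** For a bounded, causal, periodic $X$, the input $u=Xd$ has steady-state cost
$$\mathcal J(X)=\langle(I+GX)\Phi,I+GX\rangle+\langle X\Phi,X\rangle.$$
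Let $\Psi=I+G^*G$ and $\nabla(X)=\Psi X\Phi+G^*\Phi$. Let $Q^\star$ be the solution of (5) from Lemma 4. Then $\nabla(Q^\star)$ is strictly anticausal, so it is orthogonal to every causal periodic operator. Expanding the quadratic gives
$$\mathcal J(X)-\mathcal J(Q^\star)=\langle\Psi(X-Q^\star)\Phi,X-Q^\star\rangle\asymp\|X-Q^\star\|_{\mathcal H}^2.\tag{9}$$
The LQG controller produces an input of the form $Xd$, so $\mathcal J(Q^\star)\le J^\star$.

Define $\widehat\nabla$ like $\nabla$, using $(\widehat G,\widehat\Phi)$. Since $\widehat\nabla(\widehat Q)$ is also strictly anticausal,
$$\|\widehat Q-Q^\star\|_{\mathcal H}^2\le\langle\nabla(\widehat Q)-\nabla(Q^\star),\widehat Q-Q^\star\rangle=\langle\nabla(\widehat Q)-\widehat\nabla(\widehat Q),\widehat Q-Q^\star\rangle.$$
The operators $G,\widehat G,\Phi,\widehat\Phi,\widehat Q$ all have norm $O(1)$. Hence (8) gives $\|\widehat Q-Q^\star\|_{\mathcal H}\lesssim\sqrt\eta$.

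When $\lambda^k\ge\sqrt\eta$, let $Q_k$ be the sparse approximation of $\widehat Q_k$ from Lemma 4. Its error is at most $\eta\le\sqrt\eta\lambda^k$. Otherwise set $Q_k=0$; this includes all $k>T$. Then
$$\|Q_k\|\lesssim\lambda^k,\qquad\|Q-Q^\star\|_{\mathcal H}\lesssim\sqrt\eta.\tag{10}$$

**3. The error loop.** Let $\Delta_{t,s}=G_{t-s}-\widehat G^{[t\bmod T]}_{t-s}$ and $M=\Delta Q$. The controller (4) gives $r=d+Mr$.

Whatever the data in Step 3, we have $\|\Delta_{t,s}\|\le(2R+1)\rho^{t-s}$. By (8), we also have $\sum_s\|\Delta_{t,s}\|_F^2\lesssim\eta m$. Together with (10), this gives constants $\gamma>1$, $\kappa\ge1$ and $c_1$ such that
$$|M|_{\gamma^6}\le\kappa,\qquad\sum_s\|M_{t,s}\|_F^2\le c_1\eta m\quad\text{for every }t.\tag{11}$$
Set $\Lambda=4\kappa$ and $\nu=\sqrt{c_1\eta}\le1$. Condition 1 of Proposition 1 follows, and condition 3 holds by the choice of $T$.

**4. Amplified replay.** Given the models, (6) is the restriction to times $s<t$ of the recursion
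$$z^{j+1}=\Lambda_j(M_0z^j+d^j)\tag{12}$$
on times $0,\dots,T-1$. Here $z^0,d^0,d^1,\dots$ are independent centered Gaussian signals. We have $\mathbb E\|d_s^0\|^2\le\nu^2Rm$, and $\mathbb E\|d_s^j\|^2=\operatorname{tr}\Phi_0\le Rm$ for $j\ge1$. By causality, the law of (12) up to time $s$ depends only on $Q$ and $\widehat G^{[0]},\dots,\widehat G^{[s]}$.

We claim that, with probability at least $1-\delta/4$, the fitted models satisfy
$$\mathbb E\|(M_0z^j)_t\|^2\le m/\Lambda_j^2\qquad(0\le t,j<T).\tag{13}$$
The expectation is over a fresh chain. For $j=0$, this follows from (11). For $j\ge1$ we use induction on $t$. At $t=0$ the left side is zero.

Condition on the stages before $t$, and suppose (13) holds at all times $s<t$. Then (12) gives $\mathbb E\|z^j_s\|^2\le(1+\Lambda^2R)m$ for all $j$ and $s<t$. By (10), $\mathbb E\|u_s^j\|^2\lesssim m$, with a constant independent of $j$ and $t$.

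Since $d^j$ is independent of $u^j$,
$$\mathbb E\,\ell_j(X)=\operatorname{tr}\Phi_0+f_j(X),\qquad f_j(X)=\mathbb E\Big\|\sum_{k=1}^t(G_k-X_k)u_{t-k}^j\Big\|^2.$$
Expand the square in $\ell_j$, and apply Lemma 2 to every pair among $d_t^j,u_0^j,\dots,u_{t-1}^j$, for every $j$. The matrices that occur are $I$, $G_k-X_k$ and $(G_k-X_k)^\top(G_l-X_l)$. Their Schur norms are at most $1$, $2R\rho^k$ and $4R^2\rho^{k+l}$, and so have sum $O(1)$. With probability at least $1-\delta/(4T)$,
$$\max_{j\ge1}\ \sup_{X\in\mathcal G}|\ell_j(X)-\mathbb E\,\ell_j(X)|\lesssim m\sqrt{\log(mT/\delta)/N_2}.$$

Choose the constant in $N_2$ so that this deviation is at most $m/(8\Lambda^2)$. The truncation of $G$ lies in $\mathcal G$ and has $f_j=0$ for all $j$. Hence the minimizer of (7) has $f_j\le m/(4\Lambda^2)$ for all $j\ge1$. Sparsification changes $\sqrt{f_j}$ by $O(\sqrt{\eta m})$, which is at most $\sqrt m/(2\Lambda)$ for small $\eta$. This proves (13).

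For $j\ge1$, (12) shows that $M_0z^j$ equals $\nu^{-1}\Lambda^{j-1}M_0^{j+1}z^0$ plus a term independent of $z^0$. Summing (13) over $t$ gives
$$\nu^{-2}\Lambda^{2j-2}\|M_0^{j+1}\|_F^2\le mT/\Lambda^2.$$
This is condition 2 for the powers $2,\dots,T$. The first power is covered by (11). Higher powers vanish because $M_0$ is strictly block lower triangular.

**5. Stability and cost.** By Proposition 1, the blocks of $(I-M)^{-1}$ decay exponentially. Without noise, any initial state of the system and controller enters as an exponentially decaying term $f$ in $r=Mr+f$. So $r$, $u$ and $x$ decay exponentially, and the periodic closed loop is exponentially stable.

With noise, $u=Xd$ up to an exponentially decaying transient, where $X=Q(I-M)^{-1}$. Proposition 1 and (10) give $\|X-Q^\star\|_{\mathcal H}\lesssim\sqrt\eta$. By (9), $J(K)-J^\star\lesssim\eta$, and the choice of $\eta$ makes this at most $\epsilon$. The sparsity claim follows from Lemma 4 for $Q$, and from Lemma 3 for the models.

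**6. Length and energy.** Step 1 takes $O(N_1+T)$ time steps. Step 3 has $T$ stages of $N_2$ chains. Each chain has $O(\nu^{-2}+T)$ episodes of length $O(T)$. The total is $O(L/\epsilon^2+L^3/\epsilon+L^4)$.

On the events above, Lemma 2 with $Z=I$ shows that the input energy is at most a constant times $m$ times this bound. Take $N$ to be a large enough constant multiple of the bound, and pad the experiment with zero inputs. The learner stops and returns the zero controller if Step 1 is infeasible or an episode would violate (3). Neither happens on those events.

Finally, Lemma 1 transfers the result to the true system. The additional failure probability is $O(N\sqrt m\rho^T)$, which is at most $\delta/4$ by the choice of $T$. ∎

### A.2 Proof of Theorem 2

Throughout this proof $m$ is large, depending only on $\alpha$. Set
$$\beta=\frac{1/2-\alpha}{10},\quad\epsilon_0=\frac\beta{800},\quad\Theta=2^{10/\beta},\quad h=\Big\lfloor\frac{\log m}{\log\Theta}\Big\rfloor.$$
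Then $m/\Theta\le\Theta^h\le m$ and $2^{10h}\le m^\beta$.

**The nominal system.** Let $\mathcal S_0$ be
$$y_t=u_{t-1}+d_t,\qquad d_t=w_{t-1}+w_{t-2}+v_t.\tag{14}$$
The innovations form of this noise is $d_t=\xi_t+\phi\xi_{t-1}$. Here $\phi=(3-\sqrt5)/2$, and the vectors $\xi_t=\sum_{k\ge0}(-\phi)^kd_{t-k}$ are independent $\mathcal N(0,I/\phi)$.

**The hidden chains.** Create a node $(\mathcal T,\tau)$ for every $\mathcal T\subseteq\{0,\dots,h-1\}$ and every $\tau\in\mathcal T$. There are $p=h2^{h-1}\le4^h\le m^{\beta/5}$ nodes.

For consecutive elements $\tau<\tau'$ of $\mathcal T$, draw a link from $(\mathcal T,\tau)$ to $(\mathcal T,\tau')$. Give it delay $k=\tau'-\tau$ and gain $\Theta2^{-k}$. Let $\Gamma_k\in\mathbb R^{p\times p}$ hold the gains of the links with delay $k$, with rows indexed by their destinations. Each node has at most one incoming and one outgoing link, so $\|\Gamma_k\|\le\Theta2^{-k}$.

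Let $V\in\mathbb R^{m\times p}$ have independent rows. Each row has one nonzero entry, in a uniform position, equal to $\pm\sqrt{p/m}$ with an independent uniform sign. Call $V$ *balanced* if each column has at most $2m/p$ nonzero entries. By Chernoff's bound this has probability $1-o(1)$, and it implies $\|V\|^2\le2$. Let $\mathcal S_V$ be
$$y_t=u_{t-1}+\sum_{k=1}^{h}V\Gamma_kV^\top u_{t-k}+d_t.$$

Realize $\mathcal S_V$ with the states $2^{1-k}u_{t-k}$ for $1\le k\le h$, together with $w_{t-1}$ and $w_{t-2}/2$. Then $A$ is one half times a block shift. Each output is affected by at most one link. For balanced $V$, the links therefore add at most $\Theta$ to any row or column sum of $C$. So $\mathcal S_0$ and all balanced $\mathcal S_V$ belong to $\mathcal P_m(\Theta+4,1/2)$. The zero controller has cost $3$ on each of them.

Write $J_V$ for the cost on $\mathcal S_V$. The following is proved in Appendix B.

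**Proposition 2 (A fixed controller fails).** *If a linear controller $K$ is $\epsilon_0$-optimal on $\mathcal S_0$, then*
$$\mathbb P_V\big(V\text{ is balanced and }J_V(K)<\sqrt m\big)\le\exp(-c\,m^{\alpha+2\beta}).$$

It remains to show that the data reveal too little about $V$. Let $\mathbb P_1$ be the joint law of $V$, the learner's randomness and the outputs of $\mathcal S_V$. Let $\mathbb P_0$ be the same law with the outputs generated by $\mathcal S_0$. The experiment is open-loop, so its inputs $u$ are independent of $V$.

Put $b_V=\Gamma V^\top u$, on times $0,\dots,N$. By (3), $\mathbb E\|b_V\|^2\le\Theta^2pN=o(m^{\alpha+\beta})$. Hence the event
$$\Omega=\{V\text{ is balanced and }\|b_V\|^2\le m^{\alpha+\beta}\}$$
has probability $1-o(1)$.

The noise has covariance $\Sigma\otimes I_m$ with $\Sigma\succeq I$. Let $\mathcal L_V=d\mathbb P_1/d\mathbb P_0$. Given the inputs, and given $V,V'$ that both satisfy $\Omega$, the Gaussian formula gives
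$$\mathbb E_0[\mathcal L_V\mathcal L_{V'}]=\exp\big(b_V^\top(\Sigma^{-1}\otimes V^\top V')b_{V'}\big)\le\exp\big(m^{\alpha+\beta}\|V^\top V'\|\big).\tag{15}$$

For independent $V,V'$, each entry of $V^\top V'$ is a sum of $m$ independent symmetric terms bounded by $p/m$. Thus $\|V^\top V'\|$ has sub-Gaussian norm $O(p^3/\sqrt m)=o(m^{-\alpha-\beta})$. The right side of (15) therefore has mean $1+o(1)$.

It follows that $Z=\mathbb E_V[\mathcal L_V\mathbf 1_\Omega]$ has $\mathbb E_0Z=1-o(1)$ and $\mathbb E_0Z^2\le1+o(1)$. Hence $\mathbb E_0|Z-1|=o(1)$. Let $\mathcal E$ be the event that the returned controller $K$ is $\epsilon_0$-optimal on $\mathcal S_0$. Then
$$\mathbb P_1(\mathcal E\cap\Omega)=\mathbb E_0[Z\mathbf 1_{\mathcal E}]\ge2/3-o(1).$$

Under $\mathbb P_0$, the controller is independent of $V$. Cauchy–Schwarz, Proposition 2 and (15) with $V'=V$ give
$$\mathbb P_1\big(\mathcal E\cap\Omega\cap\{J_V(K)<\sqrt m\}\big)^2\le\exp\big(2m^{\alpha+\beta}-c\,m^{\alpha+2\beta}\big)=o(1).$$
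So $V$ is balanced and $J_V(K)\ge\sqrt m$ with probability at least $2/3-o(1)$. Averaging over $V$ gives the required system. ∎

### A.3 Proof of Theorem 3

We use the following form of Fano's inequality. Suppose the system is random, and every fixed answer is correct with prior probability at most $\pi$. Then a learner succeeds with probability at most $(\mathcal I+\log2)/\log(1/\pi)$, where $\mathcal I$ is the mutual information between the system and the data.

**(a)** Let $s=\lfloor1/(25\epsilon)\rfloor\ge2$ and $k=\lfloor m/s\rfloor\ge\sqrt m$. Form an $s\times s$ array of independent uniform $k\times k$ permutation matrices. This is the biadjacency matrix of an $s$-regular bipartite graph. By Marcus, Spielman and Srivastava [23], every such matrix has a signing of spectral norm at most $2\sqrt s$.

Fix one such signing for each graph, divide by $s$, and pad with zeros to obtain $G_1\in\mathbb R^{m\times m}$. Then
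$$\|G_1\|_S=1,\qquad\|G_1\|^2\le4/s,\qquad m/(2s)\le\|G_1\|_F^2\le m/s.$$
Consider $y_t=G_1u_{t-1}+d_t$, with $d$ as in (14). This system lies in $\mathcal P_m(4,1/2)$.

The input $u_t=-G_1^\top d_t/6$ has cost at most $3-\|G_1\|_F^2/(6m)$. Hence $J^\star\le3-1/(12s)$. Under any linear controller, $u_t$ equals $K_{t,t}\xi_t$ plus a linear function of earlier innovations. Therefore
$$\mathbb E\big(\|y_{t+1}\|^2+\|u_t\|^2\big)\ge3m+2\operatorname{tr}(G_1K_{t,t})+\|K_{t,t}\|_F^2.$$
If $K$ is $\epsilon$-optimal, then by convexity $Y=-H^{-1}\sum_{t<H}K_{t,t}^\top$ satisfies, for all large $H$,
$$\sum_{i,j}\big(2(G_1)_{ij}Y_{ij}-Y_{ij}^2\big)\ge\frac m{24s}.\tag{16}$$

Fix $Y$, and let $\mathcal Y$ be the set of positions where $|Y_{ij}|\ge1/(96s)$. Inequality (16) forces $\|Y\|_F^2\le4m/s$, so $|\mathcal Y|\lesssim ms$. Positions outside $\mathcal Y$ contribute at most $m/(48s)$ to (16). A position in $\mathcal Y$ contributes at most $1/s^2$, and contributes positively only if it lies in the support of $G_1$. So that support contains at least $ms/48$ positions of $\mathcal Y$.

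A uniform permutation matrix contains $j$ given positions with probability at most $(k-j)!/k!\le(e/k)^j$. Hence (16) has prior probability at most
$$2^{O(ms)}(e/k)^{ms/48}\le\exp(-c\,ms\log m).$$
Here we used that $m\ge\epsilon^{-2}$ is large. By Fatou's lemma in $H$, the same bound holds for the prior probability that a fixed $K$ is $\epsilon$-optimal.

To bound $\mathcal I$, compare with the system having $G_1=0$. By the chain rule, the Kullback–Leibler divergence is $\frac12\mathbb E\,\mu^\top(\Sigma^{-1}\otimes I)\mu$ with $\mu_t=G_1u_{t-1}$, also for adaptive inputs. Thus $\mathcal I\le2Nm/s$. Fano's inequality gives $N\gtrsim s^2\log m$.

**(b)** Let $y_t=ab^\top u_{t-1}+v_t$, where $a=\mathbf 1/\sqrt m$ and $b$ is uniform on $\{\pm m^{-1/2}\}^m$. Then $\|ab^\top\|_S=1$. If one estimate is correct for both $b$ and $b'$, then $b^\top b'\ge7/8$. By Hoeffding's inequality we may take $\pi=e^{-m/3}$.

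Given the past, only the scalar $a^\top y_t$ depends on $b$. The capacity of the Gaussian channel, concavity and (3) give
$$\mathcal I\le\sum_{t<N}\tfrac12\log(1+\mathbb E\|u_t\|^2)\le\tfrac N2\log(1+m).$$
Fano's inequality completes the proof. ∎

## B Proof of the Auxiliary Results

### B.1 Proof of Proposition 1

Write $M=D+E$, where $D$ is block diagonal with one copy of $M_0$ for each period. The operator $E$ maps each period into later periods. Both $|D|_{\gamma^6}$ and $|E|_{\gamma^6}$ are at most $\kappa$. Let $W=(I-D)^{-1}=\sum_{j\ge0}D^j$, which is a finite sum.

For $j\ge1$, conditions 1 and 2 give
$$\|(D^j)_{t,s}\|\le\min\big\{\kappa^j\gamma^{-6(t-s)},\ \Lambda^{1-j}\sqrt{mT}\big\}\le\sqrt\Lambda\,(mT)^{1/4}\,2^{-j}\gamma^{-3(t-s)}.$$
The last step takes the geometric mean. Hence $|W|_{\gamma^2}\lesssim(mT)^{1/4}$.

The operator $EWE$ crosses at least two period boundaries, so it is supported on $t-s>T$. Therefore
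$$|(WE)^2|_\gamma\le|W|_\gamma\,\gamma^{-T}|EWE|_{\gamma^2}\lesssim\gamma^{-T}\sqrt{mT}.$$
By condition 3, the left side is at most $1/2$. Thus
$$(I-M)^{-1}=\sum_{i\ge0}(WE)^{2i}(W+WEW)$$
converges in $|\cdot|_\gamma$. The terms with $i\ge1$ have total norm $O(mT\gamma^{-T})=O(\nu)$.

It remains to bound $W-I+WEW$. Condition 2 says that $\|D^j\|_{\mathcal H}\le\nu\Lambda^{1-j}$, so $\|W-I\|_{\mathcal H}\le2\nu$. Also $\|E\|_{\mathcal H}\le\nu$.

Consider a term $D^kED^l$ with $j=\max\{k,l\}\ge1$. Bound the higher power of $D$ in $\|\cdot\|_{\mathcal H}$, and the other factors in operator norm:
$$\|D^kED^l\|_{\mathcal H}\le\kappa^{j+1}\nu\Lambda^{1-j}=4\kappa^2\nu\,4^{-j}.$$
There are $2j+1$ such terms for each $j$, so their sum is $O(\nu)$. ∎

### B.2 Proof of Lemma 1

Let $\Sigma$ be the covariance of $d$ over the recorded times. Let $\Sigma_0$ be obtained by deleting the covariances between different episodes. Both dominate $I$, and (2) gives $\|\Sigma-\Sigma_0\|_F\le N\sqrt mR\rho^T$. The two Kullback–Leibler divergences between these Gaussian laws sum to
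$$\tfrac12\operatorname{tr}\big[(\Sigma-\Sigma_0)(\Sigma_0^{-1}-\Sigma^{-1})\big]\le\tfrac12\|\Sigma-\Sigma_0\|_F^2.$$

Once the noises are independent across episodes, earlier inputs cause only a mean shift in each episode. This shift is determined before the episode starts. It involves only lags above $T$, so its total energy is $O(\rho^{2T}Nm)$ by (2) and (3). By the chain rule, removing it costs a divergence of at most half this energy. Apply Pinsker's inequality to both replacements. ∎

### B.3 Proof of Lemma 2

Let $\sigma_k$ and $\tau_l$ be the standard deviations of the coordinates of $a$ and $b$. Bernstein's inequality for products of Gaussians, with a union bound, shows that each entry $(k,l)$ of the sample cross-covariance errs by $O(\sigma_k\tau_l\sqrt{x/N_2})$ with the stated probability. The claim follows from
$$\sum_{k,l}|Z_{kl}|\sigma_k\tau_l\le\|Z\|_S\|\sigma\|\,\|\tau\|.\qquad∎$$

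### B.4 Proof of Lemma 3

The matrix $(|X_{ij}|/b)$ is doubly substochastic. By Birkhoff's theorem, it is a convex combination of partial permutation matrices. Restoring the signs writes $X/b$ as the mean of a random $1$-sparse matrix of norm at most one.

By the matrix Hoeffding inequality [24], an average of $k$ independent copies differs from its mean by more than $\tau/b$ with probability at most $2m\exp(-ck\tau^2/b^2)$. Take $k\asymp(b/\tau)^2\log2m$, and resample until the error is small enough. ∎

### B.5 Proof of Lemma 4

The inverse of a well-conditioned matrix of bounded Schur norm need not have bounded Schur norm. We therefore use an intermediate norm. For $\theta\in(0,1)$, let
$$\|X\|_\theta=\inf\Big\{\sum_i\|X^{(i)}\|_S^\theta\|X^{(i)}\|^{1-\theta}:\ X=\sum_iX^{(i)}\Big\},$$
where the sums are finite. This norm is submultiplicative and invariant under transposition, and $\|X\|\le\|X\|_\theta\le\|X\|_S$.

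Call a sequence *regular* if $\|X_k\|_\theta\lesssim\lambda^{|k|}$ for some constant $\lambda<1$. A bounded number of sums, products, adjoints and causal projections preserves regularity.

**Factorization.** Let $\Psi$ be either $I+G^*G$ or the sequence $(\Phi_k^\top)=(\Phi_{-k})$. In both cases $\sum_k\rho^{-|k|/2}\|\Psi_k\|_S\le b$ for a constant $b\ge1$, and $I/2\preceq\Psi\preceq bI$.

Let $P=(\Psi_{j-k})_{j,k\ge0}$ be the associated one-sided Toeplitz operator. Block $(j,k)$ of $(I-P/b)^i$ has spectral norm at most $(1-\frac1{2b})^i$. It has Schur norm at most $2^i\rho^{|j-k|/2}$. Choose $\theta$ with $2^\theta(1-\frac1{2b})^{1-\theta}<1$. The Neumann series then gives
$$\|(P^{-1})_{j,k}\|_\theta\lesssim\rho^{\theta|j-k|/2}.$$
Hence the causal sequence $X_k=(P^{-1})_{k,0}$ is regular. The Schur complement formula
$$X_0^{-1}=\Psi_0-\sum_{j,k\ge1}\Psi_{-j}(P^{-1})_{j-1,k-1}\Psi_k$$
shows that $\|X_0^{-1}\|_\theta\lesssim1$.

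By construction, $[\Psi X]_+=I$. So $X^*\Psi X$ is anticausal and self-adjoint, and it therefore equals its zeroth coefficient $X_0$. Since the Fourier symbols are square matrices, $X$ is invertible. Define
$$\Psi_-=\Psi X,\qquad\Psi_+=X^{-1}=X_0^{-1}(\Psi X)^*.$$
Then $\Psi=\Psi_-\Psi_+$ and $\Psi_-^{-1}=X_0^{-1}X^*$. The sequences $\Psi_+^{\pm1}$ are causal, the sequences $\Psi_-^{\pm1}$ are anticausal, and all four are regular.

Transposing each coefficient reverses products and preserves causality. The second choice of $\Psi$ therefore gives $\Phi=\Phi_+\Phi_-$, with the same properties.

**Solution.** With $I+G^*G=\Psi_-\Psi_+$, put $Y=\Psi_-^{-1}G^*\Phi_+$ and
$$Q=-\Psi_+^{-1}[Y]_+\Phi_+^{-1}.$$
This sequence is causal and regular. Moreover,
$$(I+G^*G)Q\Phi+G^*\Phi=\Psi_-(Y-[Y]_+)\Phi_-$$
is strictly anticausal. This proves (5).

**Sparsity.** Take a decomposition of $Q_k$ that certifies $\|Q_k\|_\theta\lesssim1$. For $\mu>0$, split its terms according to whether $\|X^{(i)}\|_S\le\mu\|X^{(i)}\|$. The first group has total Schur norm $O(\mu^{1-\theta})$. The second has total spectral norm $O(\mu^{-\theta})$.

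Choose $\mu\asymp\eta^{-1/\theta}$ so that the second group has norm at most $\eta/2$. Apply Lemma 3 to the first group with $\tau=\eta/2$. This gives the claim with $a=2/\theta$. ∎

### B.6 Proof of Proposition 2

**Consequences of near-optimality.** The controller can be written uniquely as
$$u_t=\sum_{s=0}^tQ_{t,s}(y_s-u_{s-1}).$$
On $\mathcal S_0$ this gives $u=Qd$, and
$$\mathbb E\big(\|y_{t+1}\|^2+\|u_t\|^2\big)=m(1/\phi+\phi/2)+2\,\mathbb E\|u_t+\phi\xi_t/2\|^2.$$
Thus $J^\star=1/\phi+\phi/2$, and the optimal response has coefficients $q_kI$ with $q_k=(-\phi)^{k+1}/2$. Put
$$g_t=\frac1m\sum_{s=0}^t\|Q_{t,s}-q_{t-s}I\|_F^2,\qquad\bar q_{t,s}=\frac{\operatorname{tr}Q_{t,s}}m.$$
Since $\Phi\succeq I$, the time average of $g_t$ has limit superior at most $\epsilon_0/2$. Also $|\bar q_{t,s}-q_{t-s}|\le\sqrt{g_t}$.

Divide time into consecutive windows of length $h$. Call a window *good* if the average of $g_t$ over it is at most $2\epsilon_0$. For all large $\ell$, at least half of the first $\ell$ windows are good.

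In a good window, $\|Q_{t,s}\|_F\le2\sqrt{mh}$. All but $\beta h$ of its times have $g_t\le1/400$. At those times, $|\bar q_{t,t}|\ge\phi/2-1/20\ge1/8$.

**The controller is nearly scalar on the hidden subspace.** For a fixed matrix $Y$, columns $V_i,V_j$ of $V$, and $x\ge1$,
$$\mathbb P\Big(\Big|V_i^\top YV_j-\mathbf 1_{i=j}\frac{\operatorname{tr}Y}m\Big|>x\,\frac pm\|Y\|_F\Big)\le4e^{-cx}.$$
For the off-diagonal entries of $Y$, condition on the positions in $V$ and apply Hanson–Wright to the signs. For the diagonal entries, apply Hoeffding's inequality to the positions.

Take $x=m^{\alpha+2\beta}$, and write $\widetilde Q_{t,s}=V^\top Q_{t,s}V$. Call a good window *typical* if, for all $s\le t$ in it,
$$\|\widetilde Q_{t,s}-\bar q_{t,s}I\|\le\zeta:=2p^2\sqrt h\,m^{-8\beta}.$$
Note that $\zeta\le1$. A given good window fails to be typical with probability at most $\pi=4h^2p^2\exp(-cm^{\alpha+2\beta})$.

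**A typical window has large cost.** On $\mathcal S_V$ we have $u=Q(d+V\Gamma V^\top u)$. Hence $u=Q'd$, where
$$V^\top Q'V=F(\widetilde Q),\qquad F(X)=\sum_{l\ge0}(X\Gamma)^lX.$$
Block $(t,s)$ of $F(X)$ is the sum of the products
$$X_{t_l,s_l}\Gamma_{s_l-t_{l-1}}\cdots X_{t_1,s_1}\Gamma_{s_1-t_0}X_{t_0,s_0}\tag{17}$$
over all paths $s=s_0\le t_0<s_1\le t_1<\dots<s_l\le t_l=t$.

Fix a typical window and number its times $0,\dots,h-1$. Let $\mathcal T=\{\tau_0<\dots<\tau_l\}$ be the times with $g_t\le1/400$, so that $l\ge(1-\beta)h-1$. In block $(\tau_l,\tau_0)$ of $F(\bar q\otimes I)$, consider the entry from node $(\mathcal T,\tau_0)$ to node $(\mathcal T,\tau_l)$.

Scalar factors do not move between nodes, so a contributing path must use all $l$ links of this chain. Their delays use up all the available time, so exactly one path contributes. Its absolute value is
$$\Theta^l2^{-(\tau_l-\tau_0)}\prod_{i=0}^l|\bar q_{\tau_i,\tau_i}|\ \ge\ 16^{-h}\Theta^{(1-\beta)h-1}\ \ge\ 2m^{1-2\beta}.$$

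Now replace $\bar q\otimes I$ by $\widetilde Q$. There are at most $4^h$ paths in (17), since a path is determined by the sets $\{s_i\}$ and $\{t_i\}$. For either choice of $X$,
$$\|X_{t_i,s_i}\|\le2+\sqrt{g_{t_i}}\le3+g_{t_i}.$$
The $t_i$ are distinct, and the product of $3+g_t$ over the window is at most $4^h$ by the AM–GM inequality. Replacing the factors one at a time therefore changes the block by at most
$$h\zeta(16\Theta)^h\le2\cdot2^{10h}m^{1-8\beta}\le2m^{1-7\beta}.$$
So this block of $F(\widetilde Q)$ has norm at least $m^{1-2\beta}$. If $V$ is balanced, the corresponding block of $Q'$ has norm at least $m^{1-2\beta}/2$. Since $\Phi\succeq I$, some time $t$ in the window has $\mathbb E\|u_t\|^2\ge m^{2-4\beta}/4$.

**Conclusion.** Fix a large $\ell$. By Markov's inequality, with probability at least $1-4\pi$, at least a quarter of the first $\ell$ windows are typical. If $V$ is also balanced, the average cost per channel over these windows is at least $m^{1-4\beta}/(16h)\ge\sqrt m$.

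If $J_V(K)<\sqrt m$, this average is below $\sqrt m$ for all large $\ell$. By Fatou's lemma, the event in the proposition has probability at most $4\pi$. This is the stated bound after decreasing $c$. ∎
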